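# REVERSE DATA PROCESSING FOR FINITE-DIMENSIONAL CREDAL SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal information bottleneck (CIB) compresses inputs whose law is only known to lie in a convex set. An optimal CIB code can nevertheless erase all evidence about which law is in force. We ask what rate is needed to keep a fraction $\eta$ of the Kullback–Leibler divergence between *every* two members of the set, however small that divergence is. At every batch size, such codes carry at least as much information about the unknown law as a random $\eta$-fraction of the raw inputs.

For credal sets of dimension $d\ge2$, with $m>d$ generators ($m=\infty$ allowed) and likelihood ratios at most $\chi\ge4$, we prove that the worst-case rate is, up to absolute constants,
$$
d\Big[\eta\log\min\Big\{\chi,\frac md\log\chi\Big\}+\log\frac1{1-\eta}\Big].
$$
The dependence on $\chi$ is a price of imprecision. For finitely many environments it disappears when rate and divergences refer to one pooled law. For the whole credal set, with $m\ge3$ and $\eta$ fixed, the worst-case rate is $(\eta(m-2)+o(1))\log\log\chi$.

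We also consider identifying one of $m$ arbitrary environments at squared Hellinger distance at least $\Delta$. With shared randomness, $O(\Delta^{-1}\log m\cdot\max\{1,m\log(2/\Delta)/b\})$ non-adaptive $b$-bit codes suffice. This replaces the quadratic cost of pairwise testing by a linear one, and is worst-case optimal up to the factor $\log(2/\Delta)$.

## 1 Introduction

The information bottleneck (IB) trades the rate of a code against what the code says about a label (Tishby et al., 2000). Loi et al. (2026) extend this tradeoff to a *credal set*, the convex hull of several candidate environments. Their CIB is meant to carry epistemic uncertainty (EU) through the bottleneck. A receiver can then detect this uncertainty and reduce it by reweighting the environments on a batch of unlabeled codes.

**Key Issues.** The CIB objective does not guarantee this outcome, for three reasons. Its decoders are told the environment, so an optimal code may contain no evidence about the environment (Proposition 2). Its distortion is additive, so disagreement far below the tolerance can be discarded. It is also evaluated on finitely many generators, and not on the set they generate. Loi et al. find model EU the hardest component to retain at finite rate, and they leave continuous families of environments open. *The underlying question is how many bits are needed to retain a given fraction of all the evidence that separates members of a credal set.*

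**Our Approach.** Compression can only decrease a divergence. We ask for the reverse inequality, up to a factor $\eta$, simultaneously for all pairs in the credal set. We call the best such factor the *credal efficiency* of the encoder. This requirement is relative, so it protects faint disagreement as well as strong disagreement. It also extends from one input to batches of any size.

**Technical Challenges.** *The first challenge is that different members of the credal set need different details of the input.* An input that is negligible under one member can hold most of the evidence near another, and the encoder does not know which member is in force. *The second is to find the exact cost of this ignorance.* A grid on the likelihood ratios of $m$ environments has $m-1$ dimensions, and we show that exactly one of them can be saved. *The third is to separate $\binom m2$ pairs of environments at a cost linear in $m$*, even with one bit per input.

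**Summary of Novel Contributions**

❶ We determine, up to absolute constants, the worst-case rate needed for any credal efficiency. The result covers credal sets of finite dimension $d\ge2$ with bounded likelihood ratios, including those with a continuum of generators (Theorem 3).

❷ We find the exact leading constants as $\eta\to1$ and, for a fixed number $m\ge3$ of environments, as $\chi\to\infty$ (Theorem 4). The pooled problem has no dependence on $\chi$ (Proposition 5).

❸ We show that efficient codes dominate random subsampling for log-loss inference about the environment (Corollary 6). When label probabilities are bounded below, they also retain a fixed fraction of model disagreement (Corollary 7).

❹ We determine, up to a factor $\log(2/\Delta)$, the worst-case batch size for identifying an environment from non-adaptive $b$-bit codes. For mixtures, short fixed-length codes can be exponentially less efficient (Theorem 8).

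**Summary of Impact.** For $m$ environments, $O(m\log\log\chi)$ bits of rate retain half of all evidence about the mixture in force. The bound depends neither on the input space nor on how faint the evidence is, and its order cannot be improved for $m\ge3$. These bits can be appended to any CIB code without increasing its distortion.

## 2 Related Work

**Information Bottleneck and Credal Compression.** Credal sets enter rate–distortion theory in Bonacorsi et al. (2026) and the IB in Loi et al. (2026). Stiles & Wornell (2026) study one code shared by several tasks. Approximate sufficiency has been measured by lost mutual information (Hirche & Winter, 2020; Tavakoli & Bose, 2026) and by Le Cam deficiency (Akdemir, 2025). *These measures are additive, whereas credal efficiency is multiplicative and covers the whole credal set.*

**Reverse Data Processing.** Two works are closest to ours. For one fixed prior on $m$ classes, Bhatt et al. (2021) retain a fraction $\eta$ of one mutual information $I$ with roughly $(\log(m/I))^{\eta(m-1)}$ quantization levels. For two distributions, Pensia et al. (2024) show that one bit retains the squared Hellinger distance up to a logarithmic factor, and that this factor is necessary. For $m$ hypotheses, running their test on every pair gives a non-adaptive bound quadratic in $m$, against a linear lower bound. We borrow logarithmic binning of likelihood ratios and the binary threshold test from these works. *Neither treats all pairs of mixtures with a single encoder.* Barnes & Özgür (2021) give upper bounds on the Fisher information that survives a rate constraint.

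**Comparison of Channels.** Credal efficiency at least $\eta$ says that the compressed channel is *less noisy* (Körner & Marton, 1977) than the raw channel followed by erasure. The quadratic characterization of this order is due to Makur & Polyanskiy (2018), and its tensorization appears in Polyanskiy & Wu (2017). We use both. Our proofs also use Gaussian noise matched to a covariance (El Alaoui & Montanari, 2022), the grouping-and-shifting argument of bin packing (Karmarkar & Karp, 1982), Foster's (1949) identity, and the hide-and-seek family of Shamir (2014).

## 3 Preliminary Notions

We write $\log$ for $\log_2$. Entropies and mutual informations are in bits, and $D_{\rm KL}$ is in nats. The squared Hellinger distance is $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The symbols $c,C$ denote positive absolute constants.

**Credal Sets.** Environments are laws $\mu_i$ on a standard Borel space $\mathcal X$, and $\mathcal M=\operatorname{conv}\{\mu_i\}$. We say that $\mathcal M$ has *type* $(d,m,\chi)$ if

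- its affine dimension is at most $d$;
- it has at most $m$ generators, where $m=\infty$ means no restriction;
- $\mu\le\chi\nu$ for all $\mu,\nu\in\mathcal M$.

The last condition is the likelihood-ratio bound of Loi et al. (2026, Proposition 7). For completely arbitrary $\mu_1,\dots,\mu_m$, the mixtures whose weights are all at least $\tau\le 1/m$ form a credal set of type $(m-1,m,1/\tau)$.

**Credal Information Bottleneck.** An encoder is a Markov kernel $e(dz\mid x)$, and $\mu e$ is the law of the code $Z$ when $X\sim\mu$. Environment $i$ labels inputs by a law $p_i(y\mid x)$ on $n$ labels, and $I_i$ denotes mutual information in that environment. The credal rate, credal distortion and CIB objective are
$$
\mathcal R(e)=\sup_iI_i(X;Z),\qquad \mathcal D(e)=\sup_iI_i(X;Y\mid Z),
$$
$$
F_\beta(e)=\sup_i\big[I_i(X;Z)+\beta I_i(X;Y\mid Z)\big].
$$

## 4 Reverse Data Processing for Credal Sets

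Section 4.1 determines the rate of credal efficiency. Section 4.2 gives its consequences for uncertainty quantification, and Section 4.3 treats fixed-length codes. All proofs are in Appendix A.

### 4.1 Credal Rate–Efficiency

**Definition 1** (Credal efficiency). The efficiency $\operatorname{eff}(e)$ is the largest $\eta\in[0,1]$ such that
$$
D_{\rm KL}(\mu e\,\|\,\nu e)\ge\eta\,D_{\rm KL}(\mu\,\|\,\nu)\qquad\text{for all }\mu,\nu\in\mathcal M. \tag{1}
$$
The worst-case rate is
$$
R^\star(d,m,\chi,\eta)=\sup_{\mathcal M\text{ of type }(d,m,\chi)}\ \inf\{\mathcal R(e):\operatorname{eff}(e)\ge\eta\},
$$
where the supremum also ranges over input spaces.

**Proposition 2** (Zero distortion does not imply efficiency). *There are two environments with distinct input laws and likelihood ratios at most $2$ such that, for every $\beta>1$, every minimizer of $F_\beta$ has $\mathcal D(e)=0$ and $\operatorname{eff}(e)=0$.*

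Efficiency must therefore be paid for separately. Our main theorem gives its cost.

**Theorem 3** (Credal reverse data-processing inequality). *Let $2\le d<m\le\infty$, $4\le\chi<\infty$ and $0<\eta<1$. Put $\kappa=\min\{\chi,(m/d)\log\chi\}$. Then*
$$
c\,d\Big[\eta\log\kappa+\log\frac1{1-\eta}\Big]\le R^\star(d,m,\chi,\eta)\le C\,d\Big[\eta\log\kappa+\log\frac1{1-\eta}\Big]. \tag{2}
$$
*The encoder in the upper bound satisfies this rate bound under every member of $\mathcal M$.*

The dimension of a credal set thus does not determine its cost. At constant efficiency, the worst simplex costs $\Theta(d\log\log\chi)$, while the worst set with a continuum of generators costs $\Theta(d\log\chi)$. The encoder sends a coarse description of the likelihood ratios, followed by a Gaussian code whitened within the described region.

**Theorem 4** (Leading constants).

*(i) For fixed $d,m,\chi$ as in Theorem 3,*
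$$
R^\star(d,m,\chi,\eta)=\frac d2\log\frac1{1-\eta}+O(1)\qquad(\eta\to1).
$$
*(ii) For fixed finite $m\ge3$ and $\eta\in(0,1)$,*
$$
R^\star(m-1,m,\chi,\eta)=\big(\eta(m-2)+o(1)\big)\log\log\chi\qquad(\chi\to\infty).
$$

Already for three environments, no bound in terms of $m$ and $\eta$ alone is possible.

**Pooling Information Bottleneck.** Such a bound does exist if one commits to a single pooled law.

**Proposition 5** (Pooled reverse inequality). *Let $\mu_1,\dots,\mu_m$ be arbitrary, and let $\bar\mu$ be a mixture with positive weights. For every $\eta\in(0,1)$ there is an encoder with $I_{\bar\mu}(X;Z)\le Cm\log\frac1{1-\eta}$ and*
$$
D_{\rm KL}(\mu e\,\|\,\bar\mu e)\ge\eta\,D_{\rm KL}(\mu\,\|\,\bar\mu)\qquad\text{for all }\mu\in\mathcal M.
$$

Applied to class-conditional laws, this shows that the ordinary IB with $n$ labels always attains $I(Y;Z)\ge(1-2^{-cR/n})I(X;Y)$ at rate $R$. The growth in Theorem 4(ii) is therefore caused by not knowing the mixture.

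### 4.2 Uncertainty Quantification

Efficiency controls how quickly a batch of codes reduces uncertainty, even when the environment changes within the batch.

**Corollary 6** (Codes dominate subsampling). *Let $\mathcal M$ have finite dimension and bounded likelihood ratios, and let $\operatorname{eff}(e)\ge\eta$. Let $(U,W,\nu_1,\dots,\nu_N)$ have any joint law, with $U$ finite-valued and $\nu_t\in\mathcal M$. Given these variables, draw $X_t\sim\nu_t$ independently and encode each input separately. Let $\tilde X_t$ equal $X_t$ with probability $\eta$ and an erasure otherwise, independently of everything else. Then*
$$
H(U\mid W,Z_1,\dots,Z_N)\le H(U\mid W,\tilde X_1,\dots,\tilde X_N).
$$

For example, $W$ may be a query input and $U$ its label. The Bayes log-loss after adapting on codes is then no larger than after adapting on a random $\eta$-fraction of the raw batch. This holds for every prior on the credal set.

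The same method preserves disagreement about labels.

**Corollary 7** (Labeled data and model disagreement). *Let $m,n\ge2$ be finite. Suppose the input laws have likelihood ratios at most $\chi$, where $\chi\geq 4$, and $p_i(y\mid x)\ge p_{\min}>0$. For every $\eta\in(0,1)$ there is an encoder with*
$$
\mathcal R(e)\le Cmn\Big[\eta\log\log\frac{\chi}{p_{\min}}+\log\frac1{1-\eta}\Big]
$$
*such that $(X,Y)\mapsto(Z,Y)$ satisfies (1) for all mixtures of the joint laws. If the input laws coincide, then for every prior on the environment index $S$,*
$$
I(S;Y\mid Z)\ge\eta\,I(S;Y\mid X).
$$

When $S$ indexes the members of an ensemble, $I(S;Y\mid X)$ is the usual mutual-information measure of model EU, averaged over inputs. The required rate does not grow as this quantity tends to zero.

### 4.3 Label-Free Intervention with Fixed-Length Codes

A *$b$-bit encoder* uses a random seed, independent of the input and known to the receiver, and sends one of at most $2^b$ messages. Its code consists of the seed and the message. A sequence of encoders is *non-adaptive* if no encoder depends on earlier messages.

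**Theorem 8** (Environments versus mixtures). *Let $\mu_1,\dots,\mu_m$ be arbitrary distinct laws, $\Delta_{ij}=h^2(\mu_i,\mu_j)$, $\Delta=\min_{i\ne j}\Delta_{ij}$, and let $b\ge1$ be an integer.*

*(i) **Simultaneous retention.** There is a $b$-bit encoder such that, for all $i\ne j$,*
$$
h^2(\mu_ie,\mu_je)\ge\frac{\Delta_{ij}}6\min\Big\{1,\frac b{(m-1)\ln(2/\Delta_{ij})}\Big\}.
$$
*(ii) **Identification.** With independent seeds, maximum likelihood on $N$ such codes identifies every environment with error probability at most $\alpha$, provided that*
$$
N\ge\frac6\Delta\max\Big\{1,\frac{(m-1)\ln(2/\Delta)}b\Big\}\ln\frac m\alpha .
$$
*(iii) **Optimality.** For all $m\ge4$ and $0<\Delta\le1/4$, there are $m$ environments with separation at least $\Delta$ for which non-adaptive $b$-bit encoders need $N\ge\frac{\log m}{32\Delta}\max\{1,m/b\}$ to reach error $1/4$.*

*(iv) **Mixtures.** For every $m\ge6$, there are $m$ environments with $\log\chi=O(m^2)$ and $\log(1/\Delta)=O(m^2)$ for which every $b$-bit encoder has $\operatorname{eff}(e)\le2^{b+3-m}$. This remains true with $h^2$ in place of $D_{\rm KL}$ in (1).*

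In the example of (iv), one bit retains a fraction $\Omega(m^{-3})$ of every squared distance between environments. Over all mixtures, the best guarantee is exponentially small.

Part (ii) gives a guarantee for test-time intervention. Append the $b$ bits to a CIB code of distortion $\mathcal D$, identify the environment, and apply its Bayes decoder to a fresh input. The accuracy regret of a plug-in rule is at most twice its total-variation error. By Pinsker's inequality, the regret in every environment is therefore at most $\alpha+\sqrt{2\mathcal D\ln2}$.

## 5 Conclusions

We measured the preservation of epistemic uncertainty by the fraction of evidence that survives compression, uniformly over a credal set.

**Summary of technical results.** For finite dimension $d\ge2$ and bounded likelihood ratios, Equation (2) gives the worst-case rate up to absolute constants. For a fixed number $m\ge3$ of environments, not knowing the mixture costs $(\eta(m-2)+o(1))\log\log\chi$ bits. Identifying a single environment from $b$-bit codes has a worst-case overhead of $\max\{1,m/b\}$, up to a logarithm of the separation.

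**Limitations and Future Directions.** The encoders use the exact environment laws, and we do not analyze learning them from data. The lower bounds concern the worst case, so particular credal sets can be much cheaper. Infinite-dimensional credal sets are not covered. The exact joint dependence on $m$, $b$ and $\Delta$ in Theorem 8 remains open.

# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Conventions and technical background

Let $\mathcal M$ have type $(d,m,\chi)$. Fix a reference member $\bar\mu$, and identify each member with its density $g$ with respect to $\bar\mu$. These densities span a space $V$ that contains $1$ and has dimension at most $d+1$. We can write them as $g=1+\langle\theta,\phi\rangle$ for one map $\phi:\mathcal X\to\mathbb R^d$. After discarding one null set, $1/\chi\le g\le\chi$ everywhere, for every member.

For $f\in V$, write $\bar f=\mathbb E_{\bar\mu}[f\mid Z]$. For a member $\mu$ with density $g$, define
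$$
J(f,g)=\mathbb E_{\bar\mu}\frac{f^2}g,\qquad J_e(f,g)=\mathbb E_{\bar\mu}\frac{\bar f^2}{\bar g}.
$$
These quantities depend only on the measures $f\bar\mu$ and $g\bar\mu$, so the reference may be changed freely. Since $\bar f/\bar g=\mathbb E_\mu[f/g\mid Z]$,
$$
J(f,g)-J_e(f,g)=\min_\psi\mathbb E_\mu\big(f/g-\psi(Z)\big)^2. \tag{3}
$$

**Lemma 9** (Quadratic criterion; cf. Makur & Polyanskiy, 2018).

*(a) If $J_e(f,g)\ge\eta J(f,g)$ for all $f\in V$ and all members $g$, then $\operatorname{eff}(e)\ge\eta$.*

*(b) If (1) holds, for $D_{\rm KL}$ or for $h^2$, then $J_e(g'-g,g)\ge\eta J(g'-g,g)$ for all members $g,g'$.*

*Proof.* Put $f=g'-g$. Taylor's formula gives
$$
D_{\rm KL}(g'\,\|\,g)=\int_0^1(1-t)\,J(f,g+tf)\,dt. \tag{4}
$$
The same identity holds after encoding, with $J_e$ in place of $J$. This proves (a).

As $t\to0$, we have $D_{\rm KL}(g+tf\,\|\,g)=\frac{t^2}2J(f,g)+o(t^2)$ and $h^2(g+tf,g)=\frac{t^2}8J(f,g)+o(t^2)$. The same expansions hold after encoding, which proves (b). □

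We also use three standard facts.

- *Erasure.* Using $e$ with probability $s$, and otherwise sending an erasure, multiplies every rate and every KL divergence between code laws by $s$.
- *Independent coordinates.* If the coordinates of $X$ are independent, then $I(X;Z)\ge\sum_jI(X_j;Z)$.
- *Pinsker's inequality.* If $|\xi|\le1$ and $\mathbb E\xi=0$, then $\mathbb E(\mathbb E[\xi\mid Z])^2\le2\ln2\cdot I(\xi;Z)$.

### A.2 The upper bound in Theorem 3

Call a set $E$ of positive measure *balanced* if $\sup_Eg\le2\inf_Eg$ for every member $g$.

**Lemma 10** (Gaussian code on a balanced set). *Let $E$ be balanced and $0<\varepsilon<1$. There is an encoder on $E$ such that, for every member $\mu$ with density $g$ and every $f\in V$,*
$$
I_\mu(X;Z\mid X\in E)\le\frac d2\log\frac{33}\varepsilon,\qquad
\min_\psi\mathbb E_\mu\big[(f/g-\psi(Z))^2;E\big]\le\varepsilon\,\mathbb E_\mu\big[(f/g)^2;E\big].
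$$

*Proof.* Let $\pi=\bar\mu(\cdot\mid E)$. Choose an orthonormal basis $1,s_1,\dots,s_{d'}$ of the restriction of $V$ in $L^2(\pi)$, where $d'\le d$. Send
$$
Z=s(X)+\sigma G,\qquad G\sim\mathcal N(0,I_{d'}),\qquad \sigma^2=\varepsilon/16 .
$$

Rescale $g$ so that $\mathbb E_\pi g=1$, which does not affect the claim. Then $\mu(\cdot\mid E)=g\pi$ and $1/2\le g\le2$ on $E$. Since $\mathbb E_{g\pi}|s|^2\le2d'$, the Gaussian channel bound gives a rate of at most $\frac{d'}2\log(1+32/\varepsilon)$.

Write $g=1+\langle\theta,s\rangle$, $f=a_0+\langle a,s\rangle$ and $u=f/g$. Let $\|\cdot\|$ denote the $L^2$ norm when $X\sim g\pi$. The range of $g$ has length at most $1$, so $|\theta|\le1/2$. Also $|a|^2\le\mathbb E_\pi f^2\le2\|u\|^2$.

Define $\hat f=a_0+\langle a,Z\rangle$ and $\hat g=\max\{1/2,\,1+\langle\theta,Z\rangle\}$. Then
$$
\Big|\frac{\hat f}{\hat g}-u\Big|=\frac{|\hat f-f-u(\hat g-g)|}{\hat g}\le2\sigma\big(|\langle a,G\rangle|+|u|\,|\langle\theta,G\rangle|\big).
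$$
Since $G$ is independent of $X$, the norm of the right side is at most $2\sigma(\sqrt2+\frac12)\|u\|\le\sqrt\varepsilon\,\|u\|$. □

**Lemma 11** (Few balanced sets). *Up to a null set, $\mathcal X$ can be partitioned into at most $(9\kappa^2)^d$ balanced sets.*

*Proof.* Suppose first that $m$ is finite, and classify $x$ by the vector $(\lfloor\log g_i(x)\rfloor)_{i\le m}$. On each class, every generator varies by a factor of at most $2$, and so does every mixture. The classes are cut out by at most $T=\lfloor3m\log\chi\rfloor$ half-spaces in the variable $\phi(x)\in\mathbb R^d$. Their number is therefore at most
$$
\sum_{j\le d}\binom Tj\le\Big(\frac{9m}d\log\chi\Big)^d .
$$

For any $m$, consider instead the seminorm $\|u\|_*=\sup_\theta|\langle\theta,u\rangle|$, where the supremum is over members. We have $\|\phi(x)\|_*\le\chi$. By the volume bound, the ball of radius $\chi$ is covered by at most $(1+4\chi^2)^d$ balls of radius $1/(2\chi)$. If $\phi(x)$ and $\phi(x')$ lie in the same small ball, then $|g(x)-g(x')|\le1/\chi\le g(x')$ for every member. This gives a second partition into balanced sets. Take the smaller of the two. □

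Now send the index of the balanced set, followed by the code of Lemma 10. Summing the errors over the sets and using (3) gives $J_e\ge(1-\varepsilon)J$. Hence $\operatorname{eff}(e)\ge1-\varepsilon$, and every member $\mu$ satisfies
$$
I_\mu(X;Z)\le d\log(9\kappa^2)+\frac d2\log\frac{33}\varepsilon. \tag{5}
$$
For $\eta\ge1/2$, take $\varepsilon=1-\eta$. For $\eta<1/2$, take $\varepsilon=1/2$ and use the encoder with probability $2\eta$. Since $\kappa\ge2$, this proves the upper bound in (2). □

### A.3 The lower bound in Theorem 3

**The cost of precision.** Let $\mu_0$ be uniform on $[-1,1]^d$, and add the $d$ generators with densities $1+x_j/2$. All likelihood ratios are at most $3$.

If $\operatorname{eff}(e)\ge\eta$, Lemma 9(b) at $\mu_0$ gives $\mathbb E_0(\mathbb E_0[X_j\mid Z])^2\ge\eta/3$. The mean squared error of estimating $X_j$ from $Z$ is thus at most $(1-\eta)/3$. Apply Pinsker's inequality and the Gaussian maximum-entropy bound to each coordinate, and sum. With $\mathrm e$ denoting Euler's number,
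$$
R^\star\ge d\max\Big\{\frac\eta{6\ln2},\ \frac12\log\frac6{\pi\mathrm e(1-\eta)}\Big\}\ge c\,d\log\frac1{1-\eta}. \tag{6}
$$

**The cost of imprecision.** Let $\mu_0\in\mathcal M$ be uniform on $M$ points, and take it as the reference. Call a point $j$ *isolated* if some member $g_j$ satisfies $g_j(x)\ge M^6g_j(j)$ for all $x\ne j$.

**Lemma 12** (Isolated points must be named). *Suppose $M\ge14$, at least $M-1$ points are isolated, and the conclusion of Lemma 9(b) holds. Then*
$$
I_0(X;Z)\ge\eta\,(1-7/M)\log M.
$$
*If $e$ is a $b$-bit encoder, then also $\eta\le2^{b+1}/M$.*

*Proof.* Work under $\mu_0$. Let $\rho$ be the posterior of $X$ given $Z$, and put $\iota=\mathbb E D_{\rm KL}(\rho\,\|\,\mu_0)=I_0(X;Z)\ln2$.

Fix an isolated point $j$ and put $t=g_j(j)$. Since $g_j$ has mean $1$, we have $t\le1/M$ and $t\le g_j\le M$. The point $j$ alone gives
$$
J(1-g_j,g_j)\ge\frac{(1-1/M)^2}{Mt}.
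$$

Let $A_j$ be the event $\rho(j)\ge1-1/M$. On $A_j$ we have $t\le\bar g_j\le2$, so $(1-\bar g_j)^2/\bar g_j\le1/t$. Off $A_j$ we have $\bar g_j\ge M^5t$, and Pinsker's inequality gives $(1-\bar g_j)^2\le\frac12M^2D_{\rm KL}(\rho\,\|\,\mu_0)$. Multiplying $J_e\ge\eta J$ by $t$ therefore yields
$$
\eta\,\frac{(1-1/M)^2}M\le\Pr(A_j)+\frac\iota{2M^3}.
$$
The events $A_j$ are disjoint. Sum over $M-1$ isolated points, and let $A$ be the union of their events:
$$
\eta(1-1/M)^3\le\Pr(A)+\frac\iota{2M^2}. \tag{7}
$$

On $A$, the entropy of $\rho$ is at most $(2\ln M+1)/M$ nats. Hence $\iota\ge\Pr(A)(1-3/M)\ln M$. Substituting in (7),
$$
\iota\ge\eta\,\frac{(1-3/M)^2}{1+1/M}\ln M\ge\eta(1-7/M)\ln M.
$$

For a $b$-bit encoder, condition on the seed. A message on which $A_j$ holds has probability at most $(1/M)/(1-1/M)$. Thus $\Pr(A)\le2^b/(M-1)$. Since $\iota\le\ln M$ and $M\ge14$, Equation (7) gives $\eta\le2^{b+1}/M$. □

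We use two constructions. In both, $\mu_0$ is included as a generator.

*Polygon.* On $\mathbb Z_M$, take the $M$ densities
$$
g_j(x)=1-(1-M^{-8})\cos\frac{2\pi(x-j)}M .
$$
Here $g_j(j)=M^{-8}$, and $g_j(x)\ge M^{-2}$ for $x\ne j$. All points are isolated, the dimension is $2$, and the likelihood ratios are at most $2M^8$.

*Antichain.* Let $r,K\ge2$. Take all $\ell\in\mathbb Z^r$ with
$$
\ell_1,\dots,\ell_{r-1}\in\{0,\dots,K-1\},\qquad \sum_{i\le r}\ell_i=(r-1)(K-1),
$$
and add one further point $*$. Then $M=K^{r-1}+1$. With $B=rM^6$, define $r$ densities by
$$
g_i(\ell)=B^{-1-\ell_i},\qquad g_i(*)=M-\sum_\ell g_i(\ell)\in[1,M].
$$

Fix $\ell$. The coordinate sums are all equal, so every other point $x$, including $*$, satisfies $g_i(x)\ge Bg_i(\ell)$ for some $i$. Hence $\sum_ig_i/g_i(\ell)$ equals $r$ at $\ell$ and is at least $B$ elsewhere. After normalization, this function is a member that isolates $\ell$.

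This credal set has $r+1$ generators. Its likelihood ratios are at most $MB^{1+(r-1)(K-1)}\le B^{rK}$, so it fits any $\chi$ with
$$
\log\chi\ge rK\log(rM^6). \tag{8}
$$

*Products.* Take $k=\lfloor d/2\rfloor$ independent copies of either the polygon or the antichain with $r=2$. The generators are $\mu_0^{\otimes k}$ and the laws obtained by replacing one factor with another generator. The dimension is at most $d$, and the stated bounds on likelihood ratios still hold.

The densities that isolate points of one factor depend only on that factor. The proof of Lemma 12 therefore applies to its posterior. Summing over the independent factors gives
$$
\mathcal R(e)\ge\tfrac12k\eta\log M\qquad\text{whenever }M\ge14.
$$

For the antichain there are $2k+1\le m$ generators, and (8) permits $K=\lfloor c\sqrt{\log\chi}\rfloor$. For the polygon, take $M=\lfloor\min\{m/d,(\chi/2)^{1/8}\}\rfloor$, so that there are $kM+1\le m$ generators. Consequently
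$$
R^\star\ge c\,d\,\eta\max\big\{\log\log\chi,\ \log\min\{\chi,m/d\}\big\}.
$$
If a construction has $M<14$, its term in the maximum is bounded by an absolute constant and is covered by (6).

Finally, $\kappa\le\min\{\chi,m/d\}\cdot\log\chi$. Together with (6), this proves the lower bound in (2). □

### A.4 Proof of Theorem 4

Part (i) follows from (5) and (6).

For the lower bound in (ii), use the antichain with $r=m-1$. For fixed $m$, Equation (8) permits $K$ of order $\log\chi/\log\log\chi$. Then $\log M=(m-2+o(1))\log\log\chi$, and Lemma 12 applies.

For the upper bound, fix $\varepsilon>0$ with $21\varepsilon<1-\eta$. Implied constants below depend only on $m$ and $\varepsilon$. We construct an encoder with efficiency at least $1-21\varepsilon$ and rate at most $(m-2+o(1))\log\log\chi$.

**Step 1: Regions.** The encoder first sends the smallest index of a generator with the largest density at $x$. By symmetry, consider the region where this index is $m$. Use $\mu_m$ as the reference, and let $\nu$ be its restriction to the region. Put $v_i=d\mu_i/d\mu_m$, so that $v_i\in[1/\chi,1]$ and $v_m=1$ there. The measure $\nu$ has mass at most $1$ and dominates every member on the region.

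Let $a\in\mathbb R^m$, and let $\lambda$ be a vector of mixture weights. The region contributes
$$
\mathcal J=\int\frac{\langle a,v\rangle^2}{\langle\lambda,v\rangle}\,d\nu
$$
to $J(\langle a,v\rangle,\langle\lambda,v\rangle)$. By Lemma 9(a), it suffices to lose at most $21\varepsilon\mathcal J$ on this region, for all $a$ and $\lambda$.

**Step 2: Interior cells.** Divide the region into cells according to
$$
\ell_i=\lfloor\log_{1+\varepsilon}(1/v_i)\rfloor\in\{0,\dots,K-1\}\quad(i<m),\qquad K=1+\lfloor\log_{1+\varepsilon}\chi\rfloor .
$$
Each cell of positive mass is balanced. Call a cell *heavy* if its $\nu$-mass is at least $K^{-m}$, and *light* otherwise. The light cells have total mass at most $1/K$.

Put $T=4m^2K^m/\varepsilon^2$ and $s=1+\lceil\log_{1+\varepsilon}T\rceil=O(\log K)$. Call a heavy cell *interior* if, for every $i<m$, some heavy cell is obtained from it by decreasing only $\ell_i$, by at least $s$.

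On each grid line parallel to axis $i$, at most $s$ heavy cells fail the condition for $i$. Hence at most $msK^{m-2}$ heavy cells are not interior.

On every cell that is not interior, send its index and the code of Lemma 10. By (3), the total loss on these cells is at most $\varepsilon\mathcal J$.

**Step 3: One coefficient dominates in the interior.** Let $x$ lie in an interior cell, and put $\alpha(x)=\max_{i<m}|a_i|v_i(x)$. We claim that
$$
m\alpha(x)\le\varepsilon|a_m|\qquad\text{or}\qquad\frac{m^2\alpha(x)^2}{\langle\lambda,v(x)\rangle}\le\varepsilon^2\mathcal J. \tag{9}
$$

Suppose the first inequality fails, and let $i$ attain the maximum. Take any $x'$ in the heavy cell that witnesses the interior condition for $i$. Then $v_i(x')=\tau v_i(x)$ with $\tau\ge T$, while $v_j(x')\le2v_j(x)$ for $j\ne i$. Therefore
$$
|\langle a,v(x')\rangle|\ge(\tau-2m-m/\varepsilon)\,\alpha(x)\ge\frac{\tau\alpha(x)}2,\qquad
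\langle\lambda,v(x')\rangle\le\tau\langle\lambda,v(x)\rangle .
$$
Integrating over that heavy cell gives $\mathcal J\ge K^{-m}T\alpha(x)^2/(4\langle\lambda,v(x)\rangle)$. This is the second inequality in (9).

Let $\mathcal I$ be the union of the interior cells. Write $f=\langle a,v\rangle$ and $\|u\|^2=\int_{\mathcal I}u^2/\langle\lambda,v\rangle\,d\nu$. Since $|f-a_m|\le m\alpha$, Equation (9) gives $\|f-a_m\|\le\varepsilon\|a_m\|+\varepsilon\sqrt{\mathcal J}$. Also $\|a_m\|\le\sqrt{\mathcal J}+\|f-a_m\|$. Combining the two,
$$
\|f-a_m\|\le4\varepsilon\sqrt{\mathcal J}. \tag{10}
$$

**Step 4: Saving one dimension.** Divide $\mathcal I$ into at most $K^{m-2}$ *chains* by fixing $\ell_2,\dots,\ell_{m-1}$. Order each chain by decreasing $v_1$, breaking ties with private randomness. Cut it into consecutive bins $E_0,E_1,\dots$, where $E_j$ has a fraction $\varepsilon(1-\varepsilon)^j$ of the chain's $\nu$-mass. On $\mathcal I$, send only the chain and the bin.

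The contribution of $\mathcal I$ to $J_e$ is then $\|f\|_e^2$, where
$$
\|u\|_e^2=\sum_{\text{bins }E}\frac{\big(\int_Eu\,d\nu\big)^2}{\int_E\langle\lambda,v\rangle\,d\nu}.
$$
This is a seminorm, and $\|u\|_e\le\|u\|$ by Cauchy–Schwarz.

For $x\in E_j$ and $x'\in E_{j+1}$ in the same chain, $\langle\lambda,v(x')\rangle\le(1+\varepsilon)\langle\lambda,v(x)\rangle$. Each compressed bin therefore covers the uncompressed contribution of its predecessor:
$$
\frac{\nu(E_{j+1})^2}{\int_{E_{j+1}}\langle\lambda,v\rangle\,d\nu}\ge\frac{1-\varepsilon}{1+\varepsilon}\int_{E_j}\frac{d\nu}{\langle\lambda,v\rangle}.
$$
Summing over all bins and chains gives $\|1\|_e\ge(1-2\varepsilon)\|1\|$. With (10), this yields
$$
\|f\|_e\ge(1-2\varepsilon)\|a_m\|-4\varepsilon\sqrt{\mathcal J}\ge\|f\|-10\varepsilon\sqrt{\mathcal J}.
$$
Since $\|f\|_e\le\|f\|\le\sqrt{\mathcal J}$, the loss on $\mathcal I$ is at most $20\varepsilon\mathcal J$. The total loss is at most $21\varepsilon\mathcal J$, as required.

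**Step 5: The rate.** Fix any member of $\mathcal M$. The parts of the code cost the following.

- The region and the kind of cell cost $O(1)$ bits.
- A light cell costs at most $(m-1)\log K$ bits and occurs with probability at most $m/K$.
- A non-interior heavy cell, or a chain, costs at most $\log(msK^{m-2})$ bits.
- The bin index has mean at most $m/\varepsilon$, so it has entropy $O(1)$.
- The Gaussian code has rate $O(1)$.

The rate is thus at most $(m-2)\log K+O(\log\log K)$. Use this encoder with probability $\eta/(1-21\varepsilon)$. Letting $\chi\to\infty$ and then $\varepsilon\to0$ proves (ii). □

### A.5 Pooling and uncertainty quantification

*Proof of Proposition 2.* Let $X=(X_1,X_2)$ consist of independent bits, with $X_1$ fair. In environment 1, let $X_2$ have mean $1/3$ and $Y=X_1$. In environment 2, let $X_2$ have mean $2/3$ and $Y=1-X_1$. Then
$$
I_i(X;Z)+\beta I_i(X;Y\mid Z)=1+I_i(X_2;Z\mid X_1)+(\beta-1)H_i(X_1\mid Z).
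$$
The code $Z=X_1$ attains the value $1$. Every minimizer therefore reveals $X_1$, and its kernel does not depend on $x_2$. It has zero distortion and the same code law in both environments. □

*Proof of Proposition 5.* Use $\bar\mu$ as the reference and let $\mathcal M'=\varepsilon\bar\mu+(1-\varepsilon)\mathcal M$. This set contains $\bar\mu$, and its generators have bounded densities $g_i'\ge\varepsilon$.

The integers $\ell_i=\lfloor\log(g'_i/\varepsilon)\rfloor\ge0$ define a partition into sets that are balanced for $\mathcal M'$. Jensen's inequality gives $\mathbb E_{\bar\mu}\ell_i\le\log(1/\varepsilon)$. Unary coding then gives $H(\ell_i)\le1+\log(1/\varepsilon)$. Lemma 10 yields an encoder with $J_e\ge(1-\varepsilon)J$ on $\mathcal M'$ and
$$
I_{\bar\mu}(X;Z)\le m\log\frac2\varepsilon+\frac m2\log\frac{33}\varepsilon .
$$

Let $\mu\in\mathcal M$ have density $g$. In formula (4) for $D_{\rm KL}(\mu\,\|\,\bar\mu)$, the integrand is
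$$
\mathbb E_{\bar\mu}\frac{(1-t)(g-1)^2}{1-t+tg},
$$
which is non-increasing in $t$. The interval $t\le1-\varepsilon$ therefore holds at least a fraction $1-\varepsilon$ of the integral. On this interval, $1-t+tg$ is a member of $\mathcal M'$. The encoder thus retains a fraction at least $(1-\varepsilon)^2\ge1-2\varepsilon$.

For $\eta\ge1/2$, take $\varepsilon=(1-\eta)/2$. For $\eta<1/2$, take $\varepsilon=1/4$ and use the encoder with probability $2\eta$. □

*Proof of Corollary 6.* Put $W_t=(W,Z_{<t},\tilde X_{>t})$. The law of $X_t$ given $(U,W_t)$ is $\mathbb E[\nu_t\mid U,W_t]$, and its law given $W_t$ is $\mathbb E[\nu_t\mid W_t]$. Both lie in $\mathcal M$, because $\mathcal M$ is convex and finite-dimensional. Averaging (1) over these pairs gives
$$
I(U;Z_t\mid W_t)\ge\eta\,I(U;X_t\mid W_t)=I(U;\tilde X_t\mid W_t).
$$
Replacing $\tilde X_t$ by $Z_t$ therefore does not increase the conditional entropy of $U$. Make this replacement for $t=1,\dots,N$ in turn. □

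*Proof of Corollary 7.* The $mn$ class-conditional input laws generate a credal set of type $(mn-1,\,mn,\,\chi/p_{\min}^2)$. It contains each $\mu_i$ and every class-conditional law of every mixture of the joint laws. Apply Theorem 3 to this set to obtain the rate bound.

For mixtures $P,P'$ of the joint laws, the divergence between the laws of $(Z,Y)$ is
$$
D_{\rm KL}(P_Y\|P'_Y)+\sum_yP(y)\,D_{\rm KL}\big(P(\cdot\mid y)e\,\big\|\,P'(\cdot\mid y)e\big)\ge\eta\,D_{\rm KL}(P\|P').
$$
Averaging over environments gives $I(S;Z,Y)\ge\eta I(S;X,Y)$. If the input laws coincide, then $S$ is independent of $X$ and of $Z$, and the last claim follows. □

### A.6 Proof of Theorem 8

Put $\varphi(t)=t/(4\ln(2/t))$ and $\varphi(0)=0$. This function is convex on $[0,1]$. The first lemma is the binary inequality of Pensia et al. (2024), which we prove to fix the constant.

**Lemma 13.** *For any laws $P,Q$, there is a set whose indicator has squared Hellinger distance at least $\varphi(h^2(P,Q))$ between its laws under $P$ and $Q$.*

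*Proof.* Let $\Delta=h^2(P,Q)>0$, and let $p,q$ be densities. After exchanging $P$ and $Q$ if necessary, $\xi=(1-\sqrt{q/p})_+$ satisfies $\mathbb E_P\xi^2\ge\Delta$.

Let $w=\max_{0\le t\le1}t^2P(\xi\ge t)$. Splitting $\mathbb E_P\xi^2=\int_0^12tP(\xi\ge t)\,dt$ at $\sqrt{\Delta/2}$ gives $\Delta\le\Delta/2+w\ln(2/\Delta)$.

For the maximizing $t$, the set $A=\{\xi\ge t\}$ satisfies $Q(A)\le(1-t)^2P(A)$. Its indicator has squared Hellinger distance at least $\frac12t^2P(A)=w/2\ge\varphi(\Delta)$. □

**Lemma 14** (All pairs at the cost of $m-1$). *Let $\mathcal W$ be a finite family of maps from $\{1,\dots,m\}$ to a Euclidean space. Put $D_{ij}=\max_{w\in\mathcal W}|w(i)-w(j)|^2$. There is a distribution on $\mathcal W$ such that $\mathbb E|w(i)-w(j)|^2\ge D_{ij}/(m-1)$ for all $i,j$.*

*Proof.* By the minimax theorem, it suffices to show that, for all weights $c_{ij}\ge0$,
$$
\mathcal E:=\max_{w\in\mathcal W}\sum_{i<j}c_{ij}|w(i)-w(j)|^2\ge\frac1{m-1}\sum_{i<j}c_{ij}D_{ij}.
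$$
Let $L$ be the graph Laplacian with these weights. For each edge with $c_{ij}>0$, let $r_{ij}=(\mathbf 1_i-\mathbf 1_j)^\top L^+(\mathbf 1_i-\mathbf 1_j)$ be its effective resistance.

Cauchy–Schwarz gives $(u_i-u_j)^2\le r_{ij}\,u^\top Lu$ for every $u\in\mathbb R^m$. Summing over the coordinates of $w$ gives $D_{ij}\le r_{ij}\mathcal E$. Foster's identity $\sum_{i<j}c_{ij}r_{ij}=\operatorname{tr}(LL^+)\le m-1$ completes the proof. □

*Part (i).* A set $A$ defines the map $w(i)=2^{-1/2}\big(\sqrt{\mu_i(A)},\sqrt{1-\mu_i(A)}\big)$. Its squared distances are the squared Hellinger distances of the indicator of $A$. Take one set from Lemma 13 for each pair, and apply Lemma 14. We obtain a random bit that retains at least $\varphi(\Delta_{ij})/(m-1)$ for every pair.

Now build a random partition in $b$ rounds. In each round, split every current cell $E$ by the random bit just constructed, applied to the conditional laws $\mu_i(\cdot\mid E)$ with $\mu_i(E)>0$. The random choices form the seed.

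Fix $i\ne j$. The part of $\Delta_{ij}$ not yet retained after $k$ rounds is
$$
\varrho_k=\mathbb E_{\rm seed}\sum_E\sqrt{\mu_i(E)\mu_j(E)}\;h^2\big(\mu_i(\cdot\mid E),\mu_j(\cdot\mid E)\big).
$$
The weights $\sqrt{\mu_i(E)\mu_j(E)}$ sum to at most $1$. Jensen's inequality and $\varphi(0)=0$ therefore give
$$
\varrho_{k+1}\le\varrho_k-\frac{\varphi(\varrho_k)}{m-1}.
$$

If some $\varrho_k$ vanishes, we are done. Otherwise put $u_k=\ln(2/\varrho_k)$. The recursion gives $u_{k+1}\ge u_k+1/(4(m-1)u_k)$, and hence $u_b^2\ge u_0^2+b/(2(m-1))$.

Let $y=\min\{1,b/((m-1)u_0)\}$. Since $u_0\ge\ln2$,
$$
u_b^2\ge u_0^2+u_0y/2\ge(u_0+y/5)^2 .
$$
The retained fraction is thus at least $1-\exp(-y/5)\ge y/6$.

*Part (ii).* Under environment $i$, the likelihood of $j$ is at least that of $i$ with probability at most $(1-h^2(\mu_ie,\mu_je))^N$. The bound in (i) increases with $\Delta_{ij}$. A union bound over $j$ gives the claim.

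*Part (iii).* Let $\mu_0$ be uniform on $\{\pm1\}^m$. For $1\le i\le m$, let $\mu_i$ have density $1+2\sqrt\Delta\,x_i$. Distinct environments have squared Hellinger distance $\frac12(1-\sqrt{1-4\Delta})\ge\Delta$.

Condition on all seeds. Bounding KL divergence by chi-squared divergence, and then using the facts in Appendix A.1, each encoder satisfies
$$
\frac1m\sum_iD_{\rm KL}(\mu_ie\,\|\,\mu_0e)\le\frac{4\Delta}m\sum_i\mathbb E_0\big(\mathbb E_0[X_i\mid Z]\big)^2\le\frac{8\Delta\ln2}m\min\{b,m\}.
$$
The codes are independent given the environment and the seeds. They therefore carry at most $8N\Delta\min\{b,m\}/m$ bits about a uniformly chosen environment. By Fano's inequality, error at most $1/4$ requires at least $\frac34\log m-1\ge\frac14\log m$ bits.

*Part (iv).* Use the antichain of Appendix A.3 with $r=m-1$ and $K=2$. Then $M=2^{m-2}+1\ge17$, and (8) allows $\log\chi=O(m^2)$. Any two generator densities differ by a factor of at least $B\ge4$ at some point. Hence $\Delta\ge1/(2M\chi)$ and $\log(1/\Delta)=O(m^2)$.

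Lemmas 9(b) and 12 bound the efficiency, for either divergence, by $2^{b+1}/M\le2^{b+3-m}$. □
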